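# A SHORT PROOF OF GUO'S SEMILOCAL CONVERGENCE THEOREM FOR INEXACT NEWTON METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Guo proved that an inexact Newton method with relative residuals at most $\eta<1$ converges if the derivative is Lipschitz continuous, the initial residual is below an explicit threshold, and the domain contains a certain ball. This note proves that theorem by one short induction, with the same threshold, ball and error bounds, and without computer algebra. The key observation is that the increments of Guo's majorizing sequence, after scaling, lie between the nonlinear residuals and a geometric sequence. An a posteriori error bound follows under the same hypotheses. The note also shows that in Guo's second theorem the limit solves the equation if and only if the linear residuals tend to zero, which the hypotheses of that theorem do not ensure.

*Mathematics subject classification:* 65H10, 65J15.

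*Key words:* Banach space, Nonlinear equations, Inexact Newton methods, Semilocal convergence, Majorizing sequence.

## 1. Introduction

Let $\mathcal X$ and $\mathcal Y$ be Banach spaces, let $\mathcal D\subset\mathcal X$ be open and convex, and let $F:\mathcal D\to\mathcal Y$ be continuously differentiable. An inexact Newton method for the equation

$$F(x)=0 \tag{1.1}$$

solves each linearized equation only up to a residual $r_n$:

$$x_{n+1}=x_n+d_n,\qquad F'(x_n)d_n=-F(x_n)+r_n,\qquad n=0,1,\dots. \tag{1.2}$$

The choice $r_n\equiv0$ gives Newton's method, whose classical theory is in [6, 7].

Local results for (1.2), such as those of Dembo, Eisenstat and Steihaug [3] and Ypma [10], presuppose a solution near $x_0$. Semilocal results deduce its existence from data at $x_0$. Building on a technique of Bai and Tong [2], Guo [5] worked under the assumptions

$$\begin{cases}\|F'(x_0)^{-1}F(x_0)\|\le\beta,\\ \|F'(x_0)^{-1}(F'(x)-F'(y))\|\le\gamma\|x-y\|, & x,y\in\mathcal D,\\ \|F'(x_0)^{-1}r_n\|\le\eta\,\|F'(x_0)^{-1}F(x_n)\|, & n\ge0,\end{cases} \tag{1.3}$$

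where $F'(x_0)$ is invertible, $\beta,\gamma>0$ and $0\le\eta<1$. The main result [5, Theorem 2.6] gives convergence and error bounds when $\mathcal D$ contains a certain ball and

$$\beta\gamma\le g(\eta):=\frac{\sqrt{(4\eta+5)^3}-(2\eta^2+14\eta+11)}{(1+\eta)(1-\eta)^2}. \tag{1.4}$$

Its proof uses five lemmas and a Maple computation. It runs three inductions: one for a scalar sequence $\{t_n\}$, one for the residuals, and one for the steps.

Further criteria and error bounds were obtained by Shen and Li [8], Argyros and Hilout [1], Xu, Xiao and Liu [9], and Ferreira and Svaiter [4]. Under (1.3), the criteria of [4] (with the quadratic majorant) and [8] read, respectively,

$$\beta\gamma\le\frac{(1-\eta)^2}{2(1+\eta)^2}\qquad\text{and}\qquad \beta\gamma\le\frac{(1-\eta)^2}{(1+\eta)\,[\,2(1+\eta)-\eta(1-\eta)^2\,]}.$$

Both improve on (1.4) for small $\eta$, but neither contains it. At $\eta=0.71$ both bounds are below $0.015$, whereas $g(\eta)>0.026$. The only earlier proof of Guo's full statement known to me is the original one. (I quote [8] from memory and know [1, 9] through their abstracts. No proof below depends on them.)

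This note replaces the three inductions by a single one, which establishes

$$\frac{\|F'(x_0)^{-1}F(x_n)\|}{\beta}\ \le\ \frac{t_{n+1}-t_n}{t_1}\ \le\ \sigma^n,$$

where $\sigma$ is Guo's rate. For $n\ge1$ the middle term turns out to be a weighted mean of $\sigma^n$ and an upper bound for the left term, so both inequalities follow at once. The recursion between consecutive steps used in [5] is then unnecessary. In addition, one evaluation of a cubic replaces the analysis of its minimum and the Maple computation.

These two simplifications are the contribution to the proof. The constants and the sequence $\{t_n\}$ are Guo's, and the one-step residual estimate occurs in the proof of [5, Lemma 2.5]. Carrying the location of an iterate and its residual through one induction is a standard device, used for instance in [4].

Section 2 gives the proof and corrects the second theorem of [5]. Section 3 records two consequences.

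## 2. Semilocal Convergence Theorems

Throughout, $F'(x_0)$ is invertible, $\beta,\gamma>0$, $0\le\eta<1$, and the Lipschitz condition in (1.3) holds. Write $B(x,r)$ for the open ball, and put

$$G=F'(x_0)^{-1}F,\qquad e_n=F'(x_0)^{-1}r_n.$$

Then $G'(x_0)=I$, the derivative $G'$ has Lipschitz constant $\gamma$, and (1.2) becomes $G'(x_n)d_n=e_n-G(x_n)$. Two standard estimates are needed.

**Lemma 2.1.** *If $x_n\in\mathcal D$ and $\gamma\|x_n-x_0\|<1$, then (1.2) determines $d_n$ uniquely from $r_n$, and*

$$\|d_n\|\le\frac{\|G(x_n)-e_n\|}{1-\gamma\|x_n-x_0\|}. \tag{2.1}$$

*If also $x_{n+1}\in\mathcal D$, then*

$$\|G(x_{n+1})-e_n\|\le\frac\gamma2\|d_n\|^2. \tag{2.2}$$

*Proof.* Since $\|G'(x_n)-I\|\le\gamma\|x_n-x_0\|<1$, the Neumann series inverts $G'(x_n)$ and gives (2.1). The identity $G(x_{n+1})-e_n=\int_0^1[G'(x_n+ud_n)-G'(x_n)]d_n\,du$ gives (2.2). ∎

### 2.1. Type I: Relative Residual Control

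The constants in Guo's theorem come from the cubic

$$h(s)=\gamma s^3+\beta\gamma(1-\eta)s^2-2\beta(1-\eta)s+2\beta^2(1-\eta^2).$$

**Lemma 2.2.** *If (1.4) holds, then $h$ has a smallest positive zero $s_1$. The numbers*

$$\sigma=\frac{s_1-(1-\eta)\beta}{s_1+(1-\eta)\beta},\qquad R=\frac{s_1}{1-\sigma}$$

*satisfy*

$$(1-\gamma R)s_1=(1+\eta)\beta,\qquad \frac\gamma2s_1^2=(\sigma-\eta)\beta. \tag{2.3}$$

*In particular, $\gamma R<1$ and $\eta<\sigma<1$.*

*Proof.* Define $p\in(0,1)$ by $2p+1=\sqrt{4\eta+5}$. Then $1+\eta=p(p+1)$ and $1-\eta=(1-p)(p+2)$. The numerator in (1.4) equals

$$(2p+1)^3-(2p^4+4p^3+12p^2+10p-1)=2(1+p)(1-p)^3,$$

so $g(\eta)=2(1-p)/[p(p+2)^2]$. With $b=(1-\eta)\beta$, the cubic is

$$h(s)=\gamma s^2(s+b)-2b\,[s-(1+\eta)\beta].$$

At $\hat s=p(p+2)\beta$ we have $\hat s+b=(p+2)\beta$ and $\hat s-(1+\eta)\beta=p\beta$. Hence

$$h(\hat s)=\beta^2p^2(p+2)^3\,[\beta\gamma-g(\eta)]\le0<h(0),$$

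so $s_1$ exists and $s_1\le\hat s$.

Now $1-\sigma=2b/(s_1+b)>0$. Dividing $h(s_1)=0$ by $2b$ gives the first identity in (2.3). Dividing it by $2(s_1+b)$ gives the second:

$$\frac\gamma2s_1^2=\frac{b(s_1+b-2\beta)}{s_1+b}=b-(1-\sigma)\beta=(\sigma-\eta)\beta.\qquad∎$$

Guo's majorizing sequence is defined by $t_0=0$, $t_1=s_1$ and

$$t_{n+1}-t_n=\frac1{1-\gamma R}\Big[\frac\gamma2(t_n-t_{n-1})^2+(1+\sigma)\sigma^{n-1}\beta\eta\Big],\qquad n\ge1. \tag{2.4}$$

In [5] the factor $1/(1-\gamma R)$ is written as $(1-\sigma)/(1-\sigma-\gamma s_1)$.

**Theorem 2.3** (Guo [5, Theorem 2.6]). *Assume (1.3), (1.4) and $\overline{B(x_0,R)}\subset\mathcal D$. Then the iterates (1.2) are well defined, remain in $B(x_0,R)$, and converge to a solution $x^*$ of (1.1). The sequence $\{t_n\}$ increases to a limit $t^*$, and*

$$\|x_n-x^*\|\le t^*-t_n\le\frac{\sigma^n}{1-\sigma}\,s_1,\qquad n=0,1,\dots. \tag{2.5}$$

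*Proof.* Put $y_n=\|G(x_n)\|/\beta$ and $z_n=(t_{n+1}-t_n)/s_1$. By (2.3), the recursion (2.4) reads

$$z_{n+1}=\frac{w_n+\eta\,\sigma^{n+1}}{1+\eta},\qquad\text{where } w_n=\eta\sigma^n+(\sigma-\eta)z_n^2. \tag{2.6}$$

Thus $z_{n+1}$ lies between $w_n$ and $\sigma^{n+1}$. We show by induction that

$$x_n\in B(x_0,R),\qquad y_n\le z_n\le\sigma^n. \tag{2.7}$$

For $n=0$ this holds because $y_0\le1=z_0$. Suppose it holds up to $n$. For $k\le n$, Lemma 2.1, the bound $\|e_k\|\le\eta\beta y_k$ and (2.3) give

$$\|d_k\|\le\frac{(1+\eta)\beta y_k}{1-\gamma R}=s_1y_k\le t_{k+1}-t_k\le s_1\sigma^k. \tag{2.8}$$

Summing over $k\le n$ shows that $x_{n+1}\in B(x_0,R)$. So (2.2) applies, and with $\|d_n\|\le s_1y_n$ and (2.3) it yields

$$y_{n+1}\le\eta y_n+(\sigma-\eta)y_n^2\le w_n\le\sigma^{n+1}, \tag{2.9}$$

where the last step uses $z_n^2\le\sigma^{2n}\le\sigma^n$. Since $z_{n+1}$ lies between $w_n$ and $\sigma^{n+1}$, the induction is complete.

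Now (2.8) holds for all $k$. Hence $\{t_n\}$ and $\{x_n\}$ converge, and summing (2.8) over $k\ge n$ gives (2.5). The limit $x^*$ lies in $\overline{B(x_0,R)}\subset\mathcal D$, and $F(x^*)=0$ because $y_n\to0$. ∎

### 2.2. Type II: Control of Residual Differences

The second theorem of Guo [5, Theorem 2.7] replaces the first and third conditions in (1.3), together with (1.4), by

$$\|G(x_0)-e_0\|\le\beta,\qquad \|e_{n+1}-e_n\|\le\eta\|d_n\|\quad(n\ge0),\qquad 2\beta\gamma\le(1-\eta)^2. \tag{2.10}$$

It asserts convergence to a solution of (1.1), and this can fail. Take $F(x)=x$ on $\mathcal D=\mathbb R$, with $x_0=0$ and $r_n\equiv1$. All the hypotheses hold with $\beta=1$, $\gamma=1/2$ and $\eta=0$. Yet $x_n=1$ for every $n\ge1$, and $F(1)\ne0$.

A corrected statement follows. It is independent of Theorem 2.3, and its proof is the usual majorant argument, essentially as in [5, 7].

**Theorem 2.4.** *Assume the Lipschitz condition in (1.3) and (2.10). Let $\tau^*$ be the smallest zero of $f(t)=\frac\gamma2t^2-(1-\eta)t+\beta$, and suppose that $\overline{B(x_0,\tau^*)}\subset\mathcal D$. Define*

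$$\tau_0=0,\qquad \tau_{n+1}=\tau_n+\frac{f(\tau_n)}{1-\gamma\tau_n}.$$

*Then the iterates (1.2) converge to a point $x^*\in\mathcal D$, with $\|x_n-x^*\|\le\tau^*-\tau_n$ and $r_n\to F(x^*)$. In particular, $x^*$ solves (1.1) if and only if $r_n\to0$.*

*Proof.* We have $0<\gamma\tau^*\le1-\eta$. For $0\le t<\tau^*$,

$$0<f(t)=(\tau^*-t)\Big[1-\eta-\frac\gamma2(\tau^*+t)\Big]<(\tau^*-t)(1-\gamma t).$$

Hence $\tau_n<\tau_{n+1}<\tau^*$ for all $n$. Put $\Delta_n=\tau_{n+1}-\tau_n$.

Suppose that $\|x_n-x_0\|\le\tau_n$ and $\|G(x_n)-e_n\|\le f(\tau_n)$, as is true for $n=0$. Then (2.1) gives $\|d_n\|\le\Delta_n$, so $\|x_{n+1}-x_0\|\le\tau_{n+1}$. By (2.2) and (2.10),

$$\|G(x_{n+1})-e_{n+1}\|\le\frac\gamma2\Delta_n^2+\eta\Delta_n=f(\tau_{n+1}).$$

Thus $\|d_n\|\le\Delta_n$ for all $n$, and summation gives convergence and the error bound. Finally, $r_n=F(x_n)+F'(x_n)d_n\to F(x^*)$. ∎

## 3. Applications

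The proof of Theorem 2.3 bounds every step by the current residual. This gives a stopping test whose constant does not involve the zeros of $h$.

**Corollary 3.1.** *Under the hypotheses of Theorem 2.3, let $p=(\sqrt{4\eta+5}-1)/2$. Then $\sigma\le\sqrt{4\eta+5}-2$, and*

$$\|x_n-x^*\|\le\frac R\beta\,\|F'(x_0)^{-1}F(x_n)\|\le\frac{p(p+2)}{2(1-p)}\,\|F'(x_0)^{-1}F(x_n)\|,\qquad n=0,1,\dots.$$

*Proof.* Since $y_k\le1$, (2.9) gives $y_{k+1}\le\sigma y_k$. By (2.8), $\|x_n-x^*\|\le s_1\sum_{k\ge n}y_k\le Ry_n$. In the notation of the proof of Lemma 2.2,

$$s_1\le\hat s=p(p+2)\beta,\qquad 1-\sigma\ge\frac{2b}{\hat s+b}=2(1-p).$$

These give the bounds on $\sigma$ and $R/\beta$. ∎

For Newton's method, (2.6) can be solved exactly. This sharpens the linear estimate of [5, Corollary 3.1] to a quadratic one, as the classical theory leads one to expect.

**Corollary 3.2.** *Assume the hypotheses of Theorem 2.3 with $\eta=0$, so that $r_n\equiv0$ and $\beta\gamma\le5\sqrt5-11$. Then $\sigma\le\sqrt5-2$ and*

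$$\|x_n-x^*\|\le\frac{\sigma^{2^n-1}}{1-\sigma}\,s_1,\qquad n=0,1,\dots.$$

*Proof.* Here (2.6) is $z_{n+1}=\sigma z_n^2$ with $z_0=1$, so $y_n\le z_n=\sigma^{2^n-1}$. Apply Corollary 3.1. ∎
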